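# A SHORT PROOF OF THE COMPLEXITY BOUND FOR THE PATH-FOLLOWING METHOD IN A PARABOLIC TRACKING PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oliveira and Smirnov bounded the number of path-following iterations needed to solve a tracking problem for a linear parabolic equation whose boundary control is a combination of bounded shape functions. We give a short proof of their bound, with smaller constants. As in their work, iterations are counted from an approximately centered starting point. For the quadratic tracking functional, the proof uses only the solvability of the equation, the maximum principle and elementary inequalities. No result on interior-point methods is quoted. Three textbook facts extend the argument to every convex functional whose logarithmic barrier is self-concordant. An example shows that this last condition cannot simply be omitted.

*Mathematics Subject Classification.* Primary: 90C60, 49M25; Secondary: 90C51.

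*Key words and phrases.* Tracking problem, maximum principle, logarithmic barrier, complexity bounds.

## 1. Introduction

To make the temperature of a body follow a prescribed regime by heating its boundary, one has to solve an infinite-dimensional optimization problem. Oliveira and Smirnov [7] estimated, in terms of the data, the number of time intervals and the number of path-following iterations that suffice to solve it with a given accuracy. They later applied the same scheme to the calculus of variations [8]. We know of no other proof of their estimate.

The proof in [7] obtains an optimal control from weak compactness, Mazur's theorem and a stability theorem for parabolic equations. It then approximates this control and invokes the general complexity theorem for self-concordant barriers [5, 6]. That theorem contains an entry of the inverse Hessian at the analytic center, which is treated by the Sherman–Morrison–Woodbury formula.

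For the tracking functional none of these tools is needed. One consequence of the maximum principle gives the existence of a solution, the approximation error and the oscillation of the functional. One identity for concave quadratic polynomials gives both the feasibility and the accuracy of the iterates. The initial increase of the path parameter is read off from the height of the feasible set. Neither the central path nor the analytic center enters the estimates.

Several ingredients are known. The use of the maximum principle together with linear interpolation is taken from [7]. The plan of keeping a residual small while a parameter grows geometrically is the standard one [5, §4.2], and the inscribed ellipsoid goes back to Dikin [1]. That a Newton step for a logarithmic barrier squares the residual was shown by Roos and Vial [9] for linear programs, and in [2] for semidefinite programs. Lemma 5.2 checks this directly for quadratic constraints. For an earlier direct treatment of such constraints see [4].

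The theorem of [7] is worded for an arbitrary convex Lipschitz integrand, but the complexity theorem on which it rests requires a self-concordant barrier. We prove the bound whenever this requirement is met, and we show that without it the method can break down.

Section 2 describes the problem, and Section 3 contains the quoted facts and the algorithm. The results are stated in Section 4. Three lemmas are proved in Section 5 and the theorems in Section 6. Section 7 gives the example.

## 2. Statement of the problem

We write $\langle\cdot|\cdot\rangle$ for the Euclidean inner product and $\|\cdot\|_\infty$ for the essential supremum norm. Let $\Omega$ be a bounded domain of volume $V_\Omega$, let $Q_T=\Omega\times(0,T)$, and put
$$M(\theta)=\operatorname{div}_x(C\operatorname{grad}_x\theta)-c\theta,$$
where $C,c\in L_\infty(Q_T)$, $C\ge\omega>0$ and $c\ge0$. For $j=1,\dots,m$, fix numbers $K_j>0$ and $q_j^0$, and shape functions $Q_j\in W_2^1(\Omega)\cap L_\infty(\Omega)$. (Boundedness of $Q_j$ is tacit in [7], whose estimates contain $\|Q_j\|_\infty$.) The problem is

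$$J(\eta)=\iint_{Q_T}\varphi(\theta(x,t),x,t)\,dx\,dt\to\min,\tag{2.1a}$$
$$\theta_t=M(\theta),\tag{2.1b}$$
$$\theta=\sum_{j=1}^mQ_j(x)q_j(t)\quad\text{on }(\partial\Omega\times[0,T])\cup(\Omega\times\{0\}),\tag{2.1c}$$
$$\dot q_j=\eta_j,\quad q_j(0)=q_j^0,\quad\|\eta_j\|_\infty\le K_j,\quad j=1,\dots,m.\tag{2.1d}$$

Controls $\eta$ satisfying (2.1d) are called admissible. Let $\Theta$ be any common bound for $\|\theta\|_\infty$ over the admissible controls. By Theorem 3.1 below, one may take
$$\Theta=\Big\|\sum_jQ_jq_j^0\Big\|_\infty+T\Big\|\sum_jK_j|Q_j|\Big\|_\infty .$$
We assume that, for $\theta\in[-\Theta,\Theta]$, the integrand $\varphi$ is integrable in $(x,t)$ and Lipschitz in $\theta$ with constant $K_\varphi$. Put
$$L=V_\Omega K_\varphi\sum_{j=1}^m\|Q_j\|_\infty K_j .$$

The *tracking problem* is the case $\varphi=|\check\theta(x,t)-\theta|^2$ with $\check\theta\in L_\infty(Q_T)$. Here one may take $K_\varphi=2(\Theta+\|\check\theta\|_\infty)$.

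Divide $[0,T]$ into $N$ intervals of length $\tau=T/N$, and let $\mathcal U_N$ be the set of admissible controls that are constant on each interval. We identify $\mathcal U_N$ with the box
$$\{\xi\in\mathbb R^n:\ |\xi^i|\le\kappa_i,\ i=1,\dots,n\},\qquad n=Nm,$$
where each $\kappa_i$ is the appropriate $K_j$. The minimum and the maximum of $J$ on $\mathcal U_N$ are denoted by $J_N$ and $\bar\sigma$. As in [7], the equation itself is not discretized.

## 3. Background notes

### 3.1. Parabolic equations

Solutions are generalized solutions of class $V_2^{1,0}(Q_T)=C([0,T],L_2(\Omega))\cap L_2((0,T),W_2^1(\Omega))$.

**Theorem 3.1** ([3, Ch. III]). *For every Lipschitz function $q:[0,T]\to\mathbb R^m$, problem (2.1b)–(2.1c) has exactly one solution. It depends linearly on $q$ and satisfies*
$$\|\theta(\cdot,t)\|_\infty\le\max_{0\le s\le t}\Big\|\sum_jQ_jq_j(s)\Big\|_\infty,\qquad0\le t\le T.$$

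The inequality is the maximum principle in the cylinder $\Omega\times(0,t)$.

### 3.2. Path-following method

Suppose that $J$ is convex and twice continuously differentiable inside $\mathcal U_N$. Put $\nu=n+1$. For $y=(\xi,\sigma)$ define the concave functions
$$f_0=\bar\sigma-\sigma,\qquad f_i=\kappa_i^2-(\xi^i)^2\quad(1\le i\le n),\qquad f_\nu=\sigma-J(\xi).$$
Let $D$ be the set where all of them are positive. The barrier of [7] is
$$F=-\sum_{i=0}^{\nu}\ln f_i .$$
The terms with $i\le n$ already make its Hessian positive definite on $D$, so we have the mutually dual norms
$$\|h\|_y=\langle\nabla^2F(y)h|h\rangle^{1/2},\qquad\|v\|_y^*=\langle[\nabla^2F(y)]^{-1}v|v\rangle^{1/2}.$$

Let $b=(0,1)\in\mathbb R^n\times\mathbb R$. Choose
$$0<\beta<\frac{3-\sqrt5}2,\qquad0<\gamma\le\frac{\sqrt\beta}{1+\sqrt\beta}-\beta,\tag{3.1}$$
and put
$$\Delta=\nu+\frac{(\beta+\sqrt\nu)\beta}{1-\beta},\qquad r=1+\frac{\gamma}{\beta+\sqrt\nu}.$$
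Table 1 shows the method of [7], run, as it is there, with accuracy $\varepsilon/2$.

> **Start.** Put $\alpha_0=0$ and take $y_0\in D$ with $\|\nabla F(y_0)\|_{y_0}^*\le\beta$.
>
> **Step.** Put
> $$\alpha_{k+1}=\alpha_k+\frac{\gamma}{\|b\|_{y_k}^*},\qquad y_{k+1}=y_k-[\nabla^2F(y_k)]^{-1}\big(\alpha_{k+1}b+\nabla F(y_k)\big).$$
>
> **Stop** as soon as $\Delta\le\alpha_k\varepsilon/2$, and return the control $\xi_k$, where $y_k=(\xi_k,\sigma_k)$.

*Table 1. The path-following method.*

As in [7], the point $y_0$ is part of the input. Such points exist unless $J$ is constant on $\mathcal U_N$, in which case there is nothing to compute.

### 3.3. Self-concordant functions

This subsection is not used for the tracking problem. Let $\Phi\in C^3(D)$ have a positive definite Hessian and tend to $+\infty$ at $\partial D$. Define the norms above by the Hessian of $\Phi$. The function $\Phi$ is *self-concordant* if $|\Phi'''(y)[h,h,h]|\le2\|h\|_y^3$ for all $y\in D$ and all $h$.

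**Theorem 3.2** ([5, Theorems 4.1.5, 4.1.13, 4.1.14]). *Let $\Phi$ be self-concordant, $y\in D$ and $\lambda=\|\nabla\Phi(y)\|_y^*$.*

1. *If $\|h\|_y<1$, then $y+h\in D$.*
2. *If $\lambda<1$, then the Newton iterate $y^+=y-[\nabla^2\Phi(y)]^{-1}\nabla\Phi(y)$ satisfies $\|\nabla\Phi(y^+)\|_{y^+}^*\le\lambda^2/(1-\lambda)^2$.*
3. *If $\lambda<1$, then the minimizer $z$ of $\Phi$ satisfies $\|y-z\|_y\le\lambda/(1-\lambda)$.*

## 4. Main results

The assumptions of Section 2 and condition (3.1) are in force throughout.

**Theorem 4.1.** *Problem (2.1) has an optimal control $\hat\eta$, and $J$ attains its minimum and maximum on $\mathcal U_N$.*

**Theorem 4.2.** *For every $N$ we have $0\le J_N-J(\hat\eta)\le LT^2/(2N)$.*

**Theorem 4.3.** *Consider the tracking problem. Let $\varepsilon>0$ and $N>LT^2/\varepsilon$. From any starting point allowed in Table 1, the method stays in $D$ and stops after at most*
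$$\mathcal N_0=1+\left\lceil\frac1{\ln r}\,\ln^+\frac{\Delta LT^2}{\gamma\varepsilon}\right\rceil$$
*steps, where $\ln^+=\max\{\ln,0\}$. It returns a control $\bar\eta\in\mathcal U_N$ with $0\le J(\bar\eta)-J(\hat\eta)<\varepsilon$.*

**Theorem 4.4.** *Theorem 4.3 also holds for every integrand, convex in $\theta$, for which $J$ is of class $C^3$ inside $\mathcal U_N$ and $F$ is self-concordant.*

In our notation, the hypotheses of [7, Theorem 4.3] are $N>2LT^2/\varepsilon$ and
$$\mathcal N\ge1+\frac1{\ln r}\,\ln\frac{\sqrt2\,\Delta'LT^2}{\gamma\varepsilon},\qquad\Delta'=\frac{(1+\beta)\nu+(\beta+\sqrt\nu)\beta}{1-2\beta}.$$
Since $\Delta'\ge\Delta$, every such positive integer $\mathcal N$ is at least $\mathcal N_0$. Thus the bound of [7] follows, for the same algorithm and the same parameters. The estimate in Theorem 4.2 is half of that in [7, Theorem 4.2].

## 5. Auxiliary lemmas

**Lemma 5.1.** *Let $\eta=\dot q$ and $\tilde\eta=\dot{\tilde q}$ be admissible. If $|q_j(t)-\tilde q_j(t)|\le K_je(t)$ for all $j$ and $t$, with $e$ nondecreasing, then*
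$$|J(\eta)-J(\tilde\eta)|\le L\int_0^Te(t)\,dt .$$

*Proof.* By Theorem 3.1 applied to $q-\tilde q$, the two states differ at time $t$ by at most $e(t)\sum_j\|Q_j\|_\infty K_j$. Multiply by $K_\varphi$ and integrate over $Q_T$. □

In the rest of this section we consider the tracking problem. The state is affine in $\xi$, so each $f_i$ is a concave polynomial of degree at most two. For $y\in D$ and $h\in\mathbb R^{n+1}$ put
$$a_i=\frac{\langle\nabla f_i(y)|h\rangle}{f_i(y)},\qquad d_i=-\frac{\langle\nabla^2f_i(y)h|h\rangle}{f_i(y)}\ge0 .$$
Differentiating $F$ gives
$$\langle\nabla F(y)|h\rangle=-\sum_{i=0}^\nu a_i,\qquad\|h\|_y^2=\sum_{i=0}^\nu(a_i^2+d_i).\tag{5.1}$$
Taylor's formula for $f_i$ is exact and reads
$$2\,\frac{f_i(y+h)}{f_i(y)}=2+2a_i-d_i=1+(1+a_i)^2-(a_i^2+d_i).\tag{5.2}$$

**Lemma 5.2.** *If $y\in D$ and $\|h\|_y<1$, then $y+h\in D$ and*
$$\|\nabla F(y+h)-\nabla F(y)-\nabla^2F(y)h\|_{y+h}^*\le\|h\|_y^2 .$$

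*Proof.* Each $a_i^2+d_i$ is less than $1$, so $y+h\in D$ by (5.2).

Fix $i$, omit the index, and scale $f$ so that $f(y)=1$. Put
$$B=-\nabla^2f,\qquad\rho=f(y+h)=1+a-d/2,\qquad p=\nabla f(y+h)/\rho .$$
Then $\nabla f(y)=\rho p+Bh$. The term $-\ln f$ contributes to the vector being estimated the summand
$$v=-p+(1-a)\nabla f(y)-Bh=-\Big(a^2+\frac{(1-a)d}2\Big)p-aBh .$$
For every $w$ we have
$$\langle Bh|w\rangle^2\le d\,\langle Bw|w\rangle,\qquad\langle p|w\rangle^2+\langle Bw|w\rangle/\rho\le\|w\|_{y+h}^2 .$$
Hence the Cauchy–Schwarz inequality gives
$$(\|v\|_{y+h}^*)^2\le\Big(a^2+\frac{(1-a)d}2\Big)^2+a^2d\rho=a^4+2a^2d+\frac{2-(1+a)^2}4\,d^2\le(a^2+d)^2 .$$
Take square roots and sum over $i$. □

**Lemma 5.3.** *Let $y=(\xi,\sigma)\in D$, $\alpha\ge0$ and $\|\alpha b+\nabla F(y)\|_y^*\le\beta$. Then*
$$\alpha\|b\|_y^*\le\beta+\sqrt\nu\qquad\text{and}\qquad\alpha(\sigma-J_N)\le\Delta .$$

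*Proof.* By (5.1), for every $h$,
$$\Big|\alpha\langle b|h\rangle-\sum_{i=0}^\nu a_i\Big|\le\beta\|h\|_y,\qquad a_0=-\frac{\langle b|h\rangle}{f_0(y)},\qquad d_0=0.\tag{5.3}$$
If $\langle b|h\rangle\ge0$, then $a_0\le0$, while $a_1+\dots+a_\nu\le\sqrt\nu\,\|h\|_y$. This proves the first inequality.

For the second, choose $h$ so that $y+h=(\xi^*,J_N)$, where $\xi^*$ minimizes $J$ on $\mathcal U_N$. Then $\langle b|h\rangle=J_N-\sigma<0$, so $a_0>0$. Since $f_i(y+h)\ge0$, identity (5.2) gives $1+a_i\ge0$ and $a_i^2+d_i\le1+(1+a_i)^2$. All terms of the sum
$$s=a_0+\sum_{i=1}^\nu(1+a_i)$$
are nonnegative, and therefore $\|h\|_y^2\le\nu+s^2$. Now (5.3) yields
$$\alpha(\sigma-J_N)\le\nu-s+\beta(\sqrt\nu+s)\le\nu+\beta\sqrt\nu\le\Delta .\qquad\square$$

## 6. Proof of the main results

*Proof of Theorem 4.1.* The functions $q$ allowed by (2.1d) form a compact set in the uniform norm, by the Arzelà–Ascoli theorem. Those with $\dot q\in\mathcal U_N$ form a closed subset. Lemma 5.1 with constant $e$ shows that $J$ is a continuous function of $q$. □

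*Proof of Theorem 4.2.* Let $q$ correspond to $\hat\eta$, and let $\tilde q$ be its piecewise linear interpolant with nodes $k\tau$. The derivative of $\tilde q$ belongs to $\mathcal U_N$. For $t=(k+s)\tau$ with $0\le s\le1$,
$$|q_j(t)-\tilde q_j(t)|\le(1-s)|q_j(t)-q_j(k\tau)|+s|q_j(t)-q_j(k\tau+\tau)|\le2s(1-s)K_j\tau\le K_j\tau/2 .$$
Apply Lemma 5.1 with $e=\tau/2$. □

*Proof of Theorem 4.3.* We first show that, for all $k$,
$$y_k\in D,\qquad\|\alpha_kb+\nabla F(y_k)\|_{y_k}^*\le\beta.\tag{6.1}$$
This holds for $k=0$. If it holds for $k$, then the step $h=y_{k+1}-y_k$ satisfies
$$\|h\|_{y_k}=\|\alpha_{k+1}b+\nabla F(y_k)\|_{y_k}^*\le\beta+\gamma\le\sqrt\beta .$$
Since $\alpha_{k+1}b=-\nabla F(y_k)-\nabla^2F(y_k)h$, Lemma 5.2 gives (6.1) for $k+1$.

Next we count the steps. If $\|h\|_{y_0}<1$, then both points $y_0\pm h$ lie in $D$, where $J_N<\sigma<\bar\sigma$. This fact and Lemma 5.1 with $e(t)=2t$ give
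$$2\|b\|_{y_0}^*\le\bar\sigma-J_N\le LT^2.\tag{6.2}$$
Thus $\alpha_1\ge2\gamma/(LT^2)$. The first inequality of Lemma 5.3 gives $\alpha_{k+1}\ge r\alpha_k$. Hence $\alpha_k\ge2\gamma r^{k-1}/(LT^2)$ for $k\ge1$, and the stopping test is met for some $k\le\mathcal N_0$.

At that moment, the second inequality of Lemma 5.3 and Theorem 4.2 give
$$0\le J(\xi_k)-J(\hat\eta)\le(\sigma_k-J_N)+(J_N-J(\hat\eta))\le\frac{\Delta}{\alpha_k}+\frac{LT^2}{2N}<\varepsilon .\qquad\square$$

*Proof of Theorem 4.4.* We used that $J$ is quadratic only in Lemma 5.2 and in the second inequality of Lemma 5.3. Apply Theorem 3.2 to $\Phi=\alpha\langle b|\cdot\rangle+F$. Parts 1 and 2 replace Lemma 5.2, because by (3.1) the inequality $\lambda\le\beta+\gamma$ implies $\lambda^2/(1-\lambda)^2\le\beta$.

For the second inequality of Lemma 5.3 we adapt [5, Theorem 4.2.7]. Let $z$ minimize $\Phi$, and form the numbers $a_i$ at $z$ with $h=(\xi^*,J_N)-z$. Then $a_0>0$, and $a_i\ge-1$ by concavity. Since $\alpha b+\nabla F(z)=0$, we get $\alpha(\langle b|z\rangle-J_N)=-\sum_ia_i\le\nu$. By part 3 and the first inequality of Lemma 5.3,
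$$\alpha\langle b|y-z\rangle\le(\beta+\sqrt\nu)\frac{\beta}{1-\beta}.$$
The sum of these two estimates is $\alpha(\sigma-J_N)\le\Delta$. □

**Remark 6.1.** The proof also repairs two steps of [7]. First, $\|b\|^*$ is estimated there from above by $(F_{\sigma\sigma})^{-1/2}$. This quantity is in fact a lower bound, since $1=\langle b|b\rangle\le\|b\|_y\|b\|_y^*$. Inequality (6.2) replaces that step. Second, $F$ has $Nm+2$ logarithmic terms, whereas the bound is written with $Nm+1$. The sign of $a_0$ in Lemma 5.3 justifies the smaller number.

## 7. Nonquadratic integrands. An example

For a general convex Lipschitz integrand, the Hessian in Table 1 need not exist. We show that even for a smooth strictly convex integrand, the method can leave the domain of the barrier before it stops.

Take $\Omega=(0,1)$, $M(\theta)=\theta_{xx}-\theta$, $m=N=T=K_1=1$, $Q_1\equiv1$ and $q_1^0=0$. The state is $\xi w$, where $w\ne0$ corresponds to $q(t)=t$. For $\mu>0$ let
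$$\varphi(\theta)=\sqrt{\theta^2+\mu^2}\,\big/\,\|w\|_{L_1(Q_T)} .$$
We may take $K_\varphi=1/\|w\|_{L_1(Q_T)}$, so that $L$ does not depend on $\mu$. Fix $\varepsilon>2L$ and $\beta=1/9$.

We have $J(\xi)=\mu P(\xi/\mu)$, where
$$P(s)=\|w\|_{L_1(Q_T)}^{-1}\iint_{Q_T}\sqrt{s^2w^2+1}\,dx\,dt .$$
Differentiation under the integral shows that $P'(\pm\infty)=\pm1$ and $0<P''(s)\le\mathrm{const}/s^2$. Thus $J\to|\xi|$ uniformly as $\mu\to0$, and the first two derivatives converge uniformly away from $\xi=0$.

Fix $R>160$. For small $\mu$ there is $\xi_0>0$ with $J''(\xi_0)=R$. As $\mu\to0$, the bounds on $P''$ force $\xi_0\to0$ and $\xi_0/\mu\to\infty$, so $J'(\xi_0)\to1$. At $y_0=(\xi_0,1/2)$ we obtain
$$\nabla F\to\begin{pmatrix}2\\0\end{pmatrix},\qquad\nabla^2F\to\begin{pmatrix}6+2R&-4\\-4&8\end{pmatrix},\qquad(\|\nabla F\|_{y_0}^*)^2\to\frac2{R+2}<\beta^2 .$$
Hence $y_0$ is an allowed starting point for small $\mu$.

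Let $\mu$ and $\gamma$ tend to zero. Then $\alpha_1,\alpha_2\to0$, so the stopping test is not met in the first two steps, and
$$y_1\to\Big(-\frac1{R+2},\ \frac12-\frac1{2R+4}\Big),\qquad J'(\xi_1)\to-1,\qquad J''(\xi_1)\to0 .$$
If we then let $R\to\infty$, we get
$$\nabla F(y_1)\to\begin{pmatrix}-2\\0\end{pmatrix},\qquad\nabla^2F(y_1)\to\begin{pmatrix}6&4\\4&8\end{pmatrix},\qquad y_2\to\Big(\frac12,\frac14\Big).$$
Consequently, for large $R$ and sufficiently small $\mu$ and $\gamma$, we have $\sigma_2<|\xi_2|\le J(\xi_2)$, that is, $y_2\notin D$. The self-concordance hypothesis therefore cannot be dropped from Theorem 4.4.

## References

[1] I. I. Dikin, *Iterative solution of problems of linear and quadratic programming*, Soviet Mathematics Doklady **8** (1967), 674–675.

[2] B. He, E. de Klerk, C. Roos and T. Terlaky, *Method of approximate centers for semi-definite programming*, Optimization Methods and Software **7** (1997), 291–309.

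[3] O. A. Ladyženskaja, V. A. Solonnikov and N. N. Ural'ceva, *Linear and Quasilinear Equations of Parabolic Type*, American Mathematical Society, 1968.

[4] S. Mehrotra and J. Sun, *A method of analytic centers for quadratically constrained convex quadratic programs*, SIAM Journal on Numerical Analysis **28** (1991), 529–544.

[5] Yu. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*, Kluwer, 2004.

[6] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[7] M. Oliveira and G. Smirnov, *On the complexity of the path-following method for a tracking problem governed by parabolic equations*, 2016.

[8] M. Oliveira and G. Smirnov, *Explicit bounds for Lipschitz constant of solution to basic problem in calculus of variations*, arXiv:1712.04825, 2017.

[9] C. Roos and J.-Ph. Vial, *A polynomial method of approximate centers for linear programming*, Mathematical Programming **54** (1992), 295–305.
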